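# Decomposing Monotone Functions for Sample-Optimal Isotonic Regression in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of isotonic regression in high dimension. For a monotone function from $[0,1]^d$ to $[0,1]$, observed at $n\le 2^d$ uniform points with Gaussian noise of variance at most one, the minimax squared error is of order $\min\{1,\sqrt d/\log n\}$. The upper bound holds for every $n$ and every known product design. In particular, monotone Boolean functions can be learned to error $\varepsilon$ from $2^{O(\sqrt d/\varepsilon)}$ uniform examples. This removes the factor $\log d$ from the exponent in the 1996 bound of Bshouty and Tamon and matches the known lower bounds. The proof recursively partitions the coordinates and solves each subproblem without amplifying the errors passed to it. It gives a metric entropy bound for all bounded functions of given total influence. The results concern sample size, and the estimator is not computationally efficient.

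## 1 Introduction

Consider $n$ independent observations $(x_i,y_i)$ with $y_i=f(x_i)+\xi_i$. The covariates follow a product distribution $P$ on $[0,1]^d$. The noise is centered Gaussian, independent of the covariates, with variance at most one (possibly zero). The function $f$ belongs to the family $\mathcal G_d$ of Borel functions $[0,1]^d\to[0,1]$ that are nondecreasing in each variable. The benchmark for any method is the minimax risk

$$
R(n,d)=\inf_{\hat f}\ \sup_{f\in\mathcal G_d}\ \mathbb E\,\|\hat f-f\|^2_{L^2(P)}. \tag{1}
$$

Luss, Rosset and Shahar [1] showed that the isotonic least squares fit can be computed on very large samples by recursive partitioning. Their experiments point to a second obstacle: going from 5000 to 50000 observations extended the advantage over linear regression only from four dimensions to five. Early stopping helps, but in the simulations of [2] even the first partition overfits beyond six to eight dimensions. How much of this is due to least squares, and how much is unavoidable?

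Least squares certainly fails when $P$ is uniform, $d$ is large and $n\le2^d$. The probability that $x_1$ is comparable with some other observation is at most $2\,\mathbb E\,(n\prod_jx_{1j})^{1/2}=2\sqrt n\,(2/3)^d\le2(0.95)^d$. The fit therefore returns the noisy response at nearly every training point.

For uniform $P$ and fixed $d\ge3$, the risk (1) has order $n^{-1/d}$ [3, 4], and the metric entropy of $\mathcal G_d$ is known [5]. The constants in these results depend on $d$. Growing dimension has mostly been studied in learning theory. Bshouty and Tamon [6] showed that a monotone Boolean function is close to a polynomial of degree $\sqrt d/\varepsilon$. Estimating all its coefficients takes $2^{O(\sqrt d\log d/\varepsilon)}$ examples. Versions for continuous covariates [7, 8] also have logarithmic factors in the exponent. The known lower bounds have the form $2^{\Omega(\sqrt d/\varepsilon)}$ [7, 10, 11], following earlier work in [9]. To our knowledge the gap has remained open even for constant $\varepsilon$.

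The gap is related to a general question. A monotone function has total influence $I=O(\sqrt d)$. The Fourier entropy-influence inequality conjectured by Friedgut and Kalai [12] would concentrate the spectrum of a Boolean function on $2^{O(I/\varepsilon)}$ coefficients, and so close the gap. For constant $\varepsilon$, Kelman, Kindler, Lifshitz, Minzer and Safra [13] proved concentration on $2^{O(I\log I)}$ coefficients, which at $I=\sqrt d$ gives the old bound again. Approximations of size $2^{O(w)}$ are known in the special case of DNFs and decision lists of width $w$ [14].

### 1.1 Contribution

We prove that for uniform $P$ and $2\le n\le2^d$,

$$
c\,\min\Big\{1,\frac{\sqrt d}{\log n}\Big\}\ \le\ R(n,d)\ \le\ C\,\min\Big\{1,\frac{\sqrt d}{\log n}\Big\}, \tag{2}
$$

with absolute constants (Theorem 10). The upper bound is the new part. It follows from Theorem 8, which covers the functions $\{\pm1\}^D\to[-1,1]$ of total influence at most $I$, for $I\ge1$. To squared error $\varepsilon\le 1$, they can be described with $2^{O(I/\varepsilon)}\log(2D)$ bits. This is the description length predicted by the entropy-influence conjecture. We neither use nor prove that conjecture, and our descriptions are not sparse Fourier expansions.

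Where [1] partitions the observations, we partition the coordinates. The main step is a no-regret solution of the subproblems: the total error passed into a subproblem comes out multiplied by at most one, plus a small additive term.

Several ingredients are borrowed. We use binary digits as in [15], Friedgut's junta argument [16], and hashing with medians as in CountSketch [17]. Filters that do not amplify error energy appear in [18, 19], and we use the be-the-leader inequality of [20]. Taking many cheap approximations and few expensive ones goes back to Smolyak [21]. The lower bound is the known argument based on Talagrand's random DNF [22, 11].

Section 2 describes the partitioning algorithm and bounds its error. Section 3 solves the subproblems. Section 4 counts the function values that the algorithm reads and deduces the entropy bounds. Section 5 proves (2), and Section 6 concludes.

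### Notation

Norms and inner products on $\{\pm1\}^N$ refer to the uniform measure, and $\|\cdot\|$ is the $L^2$ norm. We write $F=\sum_S\hat F(S)\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$, and $|F|_q$ for the $\ell_q$ norm of the coefficients. Let $\partial_iF(x)=(F(x)-F(x^{\oplus i}))/2$, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. The *total influence* and the *tail weight* are

$$
I(F)=\sum_i\mathbb E|\partial_iF|,\qquad W_k(F)=\sum_{|S|>k}\hat F(S)^2 .
$$

If $|F|\le1$ pointwise, then

$$
\operatorname{Var}F\le\sum_S|S|\hat F(S)^2=\sum_i\|\partial_iF\|^2\le I(F). \tag{3}
$$

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change between appearances.

## 2 Partitioning Algorithm

We first reduce monotone functions to functions of small influence. We then give a randomized algorithm that reconstructs such a function from few of its values. The algorithm chooses where to read the function, but it serves only to bound the size of a net. The estimator of Section 5 uses ordinary random observations.

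### 2.1 Structure

Monotonicity enters the upper bound only through the following lemma.

**Lemma 1** *Let $f\in\mathcal G_d$, let $P$ be uniform, and let $F$ be the average of $f$ over dyadic cells of side $2^{-b}$. View $F$ as a function of the $db$ binary digits. Then $\|f-F\|^2\le d2^{-b}$ and $I(F)\le3\sqrt d$.*

**Proof.** The cells lie on at most $d2^{b(d-1)}$ diagonals. Along each diagonal the oscillations of $f$ sum to at most one. This gives the first claim.

Let $\beta_j(\tau)=\pm1$ according as the $j$th digit of $\tau$ is 1 or 0, and let $\mu_i(\tau)$ be the mean of $f$ given $x_i=\tau$. Since $F$ is nondecreasing in each digit, digit $j$ of coordinate $i$ has influence

$$
\int_0^1\mu_i\beta_j=\int_0^1\Big(\int_\tau^1\beta_j\Big)\,d\mu_i(\tau).
$$

The inner integral is at most $\min\{\tau,1-\tau,2^{-j}\}\le2^{-j/3}H(\tau)$, where $H(\tau)=\min\{\tau,1-\tau\}^{2/3}$. Also $\mu_i$ is nondecreasing and $\sum_{j\ge1}2^{-j/3}<4$. Hence

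$$
I(F)\le4\sum_i\int H\,d\mu_i=-4\,\mathbb E\Big[f(x)\sum_iH'(x_i)\Big].
$$

The variables $H'(x_i)$ are independent, with mean zero and variance $\frac83 2^{-1/3}<\frac94$. Since $\operatorname{Var}f\le\frac14$, Cauchy–Schwarz finishes the proof. ∎

Within a subproblem we need only a crude form of sparsity, given by Friedgut's argument.

**Lemma 2** *Let $u:\{\pm1\}^N\to[-1,1]$ and let $k\ge1$ be an integer. There is a set $V$ of at most $2^{7k}$ variables with*

$$
\sum_{|S|\le k,\ S\not\subseteq V}\hat u(S)^2\le2^{-k}I(u).
$$

**Proof.** If $I(u)>2^k$, take $V=\emptyset$. Otherwise take $V=\{i:\mathbb E|\partial_iu|>2^{-6k}\}$. The hypercontractive inequality [23, Chapter 9] states that $\sum_S3^{-|S|}\hat h(S)^2\le(\mathbb E|h|^{4/3})^{3/2}$ for every $h$. Applying it to $h=\partial_iu$ with $i\notin V$ gives

$$
\sum_{|S|\le k,\ S\ni i}\hat u(S)^2\le3^k(\mathbb E|\partial_iu|)^{3/2}\le(3/8)^k\,\mathbb E|\partial_iu| .
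$$

Now sum over $i\notin V$. ∎

### 2.2 Partitioning

Fix a power of two $K$, and put $J_t=2^{56t^4}$. Start with a function of at most $J_K$ variables, which form a single *block of order $K$*. We use two random operations.

* A *split* of a block of order $2t$ sends each of its variables, independently and uniformly, to one of two blocks of order $t$.
* A *contraction* of a block of order $t$ replaces its $N$ variables by $J_t$ new ones. Draw a uniform map $\pi:[N]\to[J_t]$ and independent uniform signs $z_1,\dots,z_N$. Set $\rho(y)_i=z_iy_{\pi(i)}$ on the block and leave the other variables unchanged. The current function $F$ becomes $F\circ\rho$.

For $t=K/2,K/4,\dots,1$, we split every block of order $2t$ and contract the two halves, in a fixed sequence. There are $K/t$ contractions of order $t$, each acting on at most $J_{2t}$ variables, and fewer than $2K$ contractions in all. At most $KJ_1$ variables remain at the end, so the final function has only $2^{O(K)}$ values.

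Contractions have two basic properties. First, $\rho(y)$ is uniform given $\pi$, so

$$
\mathbb E\langle F\circ\rho,\,G\circ\rho\rangle=\langle F,G\rangle. \tag{4}
$$

Second, for $S\subseteq[N]$ we have $\chi_S\circ\rho=\chi_S(z)\chi_{\pi[S]}$, where $\pi[S]$ is the set of values that $\pi$ takes an odd number of times on $S$. For $S\ne S'$,

$$
\Pr(\pi[S]=\pi[S'])\le1/J_t. \tag{5}
$$

To see this, condition on $\pi$ everywhere except at one element of $S\triangle S'$.

The *subproblem of order $t$* is to undo one contraction. There is an unknown $u:\{\pm1\}^N\to[-1,1]$ with $N\le J_{2t}$. A *call of index $L\ge1$* returns a pair $(\rho,v)$. Here $\rho$ is a random contraction, and $v$ is a real function on $\{\pm1\}^{J_t}$ that may depend on $\rho$ in any way. Calls are independent, and calls of the same index have the same finitely supported law. Their error is

$$
e_L=\mathbb E\|u\circ\rho-v\|^2 .
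$$

Algorithm 2 in Section 3 turns calls into fits $u^{(1)},u^{(2)},\dots$ of $u$. Algorithm 1 applies it recursively.

---

**Algorithm 1** Partitioning algorithm $\mathrm{FIT}(F,L)$

---

**Require:** A function $F$, its blocks, the list of remaining operations, and an index $L$.

1. **If** no operation remains, read all values of $F$, round them to the nearest multiple of $1/K$, and **return** the result.
2. **If** the next operation is a split, draw it and **return** $\mathrm{FIT}(F,L)$ for the rest of the list.
3. **If** the next operation contracts a block $B$, then for each setting of the variables outside $B$, run Algorithm 2 on the restriction $u$ of $F$ to $B$, up to the fit $u^{(L)}$.
   * All settings share the same calls. A call of index $L'$ draws $\rho$ and computes $\mathrm{FIT}(F\circ\rho,L')$ for the rest of the list, with fresh randomness. Each setting receives its own restriction of the result.
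   * **Return** the function whose restrictions are the fits $u^{(L)}$.

---

### 2.3 Convergence

An error passes through nearly $2K$ subproblems, so we cannot afford to lose a constant factor in each. The next theorem, proved in Section 3, shows that no factor is lost.

**Theorem 3** *For the subproblem of order $t$, Algorithm 2 has the following properties.*

*(a) Its schedule of calls is fixed in advance. The fit $u^{(L)}$ uses only calls of index $L'\le L$, and at most $Ct^{41}2^{29(L-L')}$ calls of index $L'$.*

*(b) For every $T\ge1$,*

$$
\sum_{L=1}^T\mathbb E\|u-u^{(L)}\|^2\ \le\ \sum_{L=1}^Te_L+C\Big(\frac{I(u)}t+\sum_{k\ge t^2}k^{12}W_k(u)\Big). \tag{6}
$$

To control the tail weights, we smooth the input. Given $f:\{\pm1\}^D\to[-1,1]$ with $D\le J_K$, let

$$
g=\sum_Se^{-|S|/K}\hat f(S)\chi_S .
$$

This is an average of copies of $f$ with some coordinates flipped. Thus $|g|\le1$ and $I(g)\le I(f)$. By (3), $\|f-g\|^2\le I(f)/K$.

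**Lemma 4** *Apply the random operations to $g$ up to any fixed point of the list, obtaining $F$. Let $B$ be one of the current blocks, of order $t$, specified by its place in the list. Let $u$ be the restriction of $F$ to $B$ at a uniform setting of the other variables. Then*

$$
\mathbb E\,I(u)\le\frac tK\,I(f),\qquad \mathbb E\,W_k(u)\le\frac tK\,2^{-k/t}\,I(f).
$$

**Proof.** Averaging over the outside variables turns $I(u)$ into $\sum_{i\in B}\mathbb E|\partial_iF|$ and $W_k(u)$ into $\sum_{|S\cap B|>k}\hat F(S)^2$.

A split halves the influence of a block in expectation. After a contraction, flipping $y_j$ flips the old variables in $\pi^{-1}(j)$. Flipping these one at a time shows that, on average over $z$, the influence of $y_j$ is at most the sum of their influences. Expected influences in other blocks are unchanged. This proves the first bound.

For the second, we claim that for every nondecreasing $\varphi$,

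$$
\mathbb E\sum_S\hat F(S)^2\varphi(|S\cap B|)\le\sum_S\hat g(S)^2\,\mathbb E\,\varphi\big(\mathrm{Bin}(|S|,t/K)\big). \tag{7}
$$

This holds at the start. For a split, apply the claim for the parent block to the nondecreasing function $m\mapsto\mathbb E\varphi(\mathrm{Bin}(m,\frac12))$. For a contraction, averaging over $z$ removes all cross terms in the squared coefficients. The weight of each $S$ therefore moves to its image, which has no more elements than $S$ in any block. So (7) is preserved.

Finally, with $p=t/K$ and $m\ge1$, Markov's inequality gives

$$
\Pr(\mathrm{Bin}(m,p)>k)\le mp\Pr(\mathrm{Bin}(m-1,p)\ge k)\le mp\,\frac{(1+p/t)^m}{(1+1/t)^k}\le mp\,2^{-k/t}e^{m/K}.
$$

The smoothing absorbs the factor $e^{m/K}$. The second bound now follows from (7) and (3). ∎

**Corollary 5** *Let $f:\{\pm1\}^D\to[-1,1]$, with $D\le J_K$ and $I(f)\le I$ for some $I\ge1$. If $L$ is uniform on $\{1,\dots,K\}$, then $\mathbb E\|f-\mathrm{FIT}(g,L)\|^2\le CI/K$.*

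**Proof.** Take $T=K$ in (6), average over the outside variables, and unroll the recursion. The sum $\sum_{L\le K}\mathbb E\|g-\mathrm{FIT}(g,L)\|^2$ is at most the rounding error $K\cdot(2K)^{-2}$ plus the expected additive terms along one random sequence of operations. By Lemma 4, a contraction of order $t$ contributes at most

$$
\frac{CI}K\Big(1+\sum_{k\ge t^2}t\,k^{12}2^{-k/t}\Big)\le\frac{CI}K\Big(1+\sum_{k\ge1}k^{13}2^{-\sqrt k}\Big).
$$

The series converges and there are fewer than $2K$ contractions, so the sum is at most $CI$. Divide by $K$ and use $\|f-g\|^2\le I/K$. ∎

## 3 No-regret solutions of the subproblems

Algorithm 2 fits $u$ by a sum of components at levels $l=0,1,2,\dots$. Higher levels allow more Fourier coefficients. They need more calls, so they receive their information after a longer delay. Fix $t$ and set

$$
k_l=\lfloor\sqrt{t^4+l}\rfloor,\qquad s_l=2^{7(t^4+l)},\qquad \Lambda_l=700\,t^6(l+1),\qquad \kappa=t^7 .
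$$

Let $\mathcal F_l$ consist of the nonempty subsets of $[N]$ of size at most $k_l$. Then $|\mathcal F_l|\le N^{k_l}\le e^{\Lambda_l}$ and $J_t=s_0^8$. We measure errors in the seminorm

$$
\|r\|_{(l)}=\max\Big\{\Big(\sum_{S\in\mathcal S}\hat r(S)^2\Big)^{1/2}:\ \mathcal S\subseteq\mathcal F_l,\ |\mathcal S|\le s_l\Big\}\le\|r\| .
$$

### 3.1 Estimating coefficients from contractions

Let $(\rho,h)$ be a random pair, where $\rho$ is a random contraction and $h$ is a function on $\{\pm1\}^{J_t}$. Define $r$ by $\hat r(S)=\mathbb E\langle\chi_S\circ\rho,h\rangle$.

For an integer $a\ge0$, the *estimate of age $a$* uses $2\Lambda_a+7$ groups, each of $m_a=2^{22+28a}\kappa^4$ independent copies of $(\rho,h)$. It is the function $\tilde r$ whose coefficient at $S\in\mathcal F_a$ is the median of the group averages of $\langle\chi_S\circ\rho,h\rangle$. The number of copies is polynomial in $t$, although $s_l$ is exponential.

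**Lemma 6** *If $\mathbb E\|h\|^2=\sigma^2$, then $\mathbb E\|\tilde r-r\|_{(l)}^2\le1000\,\sigma^2/\sqrt{m_a}$ for every $l\le a$.*

**Proof.** Write $m=m_a$ and $s=s_l$. Let $Z_S$ be the error of one group average, and let $\alpha_S=\mathbb E|Z_S|$. We first show that for each $\mathcal S\subseteq\mathcal F_l$ with $|\mathcal S|\le s$,

$$
\Big(\sum_{S\in\mathcal S}\alpha_S^2\Big)^{1/2}\le\mathbb E\Big(\sum_{S\in\mathcal S}Z_S^2\Big)^{1/2}\le(1+\sqrt2)\,\sigma m^{-1/4}. \tag{8}
$$

The first inequality is Jensen's. The vector $G=(\langle\chi_S\circ\rho,h\rangle)_{S\in\mathcal S}$ has length at most $\sqrt s\,\|h\|$. The middle term is thus at most $\sigma\sqrt{s/m}$, which suffices if $m\ge s^2$.

Suppose $m<s^2$. Since $m\ge2^{28l}$, we get $2^{7l}<s_0$, and so $J_t>s^4$. Let $E$ be the event that two sets of $\mathcal S$ have the same image under $\pi[\cdot]$. By (5), $\Pr(E)\le s^2/(2J_t)$. Outside $E$, Bessel's inequality bounds the length of $G$ by $\|h\|$. Treating $G1_{E^c}$ by its variance and $G1_E$ by its mean length, we bound the middle term of (8) by

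$$
\frac\sigma{\sqrt m}+2\sigma\sqrt{s\Pr(E)}\le\frac\sigma{\sqrt m}+\sigma\sqrt{2/s}\le(1+\sqrt2)\,\sigma m^{-1/4}.
$$

Next let $Y$ be the largest ratio, over $S\in\mathcal F_a$, of the absolute error of the median to $\alpha_S$, with $0/0=0$. If this ratio exceeds $y$ at $S$, then at least half of the groups have $|Z_S|>y\alpha_S$. For $y\ge4e$, Markov's inequality and a union bound give

$$
\Pr(Y>y)\le e^{\Lambda_a}(4/y)^{\Lambda_a+3}\le(4/y)^3 .
$$

Therefore $\mathbb EY^2\le16e^2+32/e<131$. By (8), $\|\tilde r-r\|_{(l)}\le(1+\sqrt2)\,Y\sigma m^{-1/4}$, and the lemma follows. ∎

### 3.2 Regularized fits with delays

For $\theta$ in the span of $\{\chi_S:S\in\mathcal F_l\}$, define

$$
\Phi_l(\theta)=\|\theta\|^2+\frac{8\Lambda_l}{s_l}\,|\theta|_{q}^2,\qquad q=1+\frac1{\Lambda_l}.
$$

If $\theta$ has at most $s_l$ nonzero coefficients, then $|\theta|_q\le|\theta|_1\le\sqrt{s_l}\,\|\theta\|$, so

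$$
\Phi_l(\theta)\le9\Lambda_l\|\theta\|^2. \tag{9}
$$

Put $\lambda_l=8(l+1)^2(l\kappa+3)$. Let $\theta_l(Q)$ be the maximizer of $\langle Q,\theta\rangle-\lambda_l\Phi_l(\theta)$ over this span. Note that $\theta_l(0)=0$.

**Lemma 7** *For all $Q,Q'$ we have $\|\theta_l(Q)-\theta_l(Q')\|\le\|Q-Q'\|_{(l)}/\lambda_l$.*

**Proof.** Let $\Delta=\theta_l(Q)-\theta_l(Q')$ and $A=\|\Delta\|+|\Delta|_1/\sqrt{s_l}$. For $1<q\le2$, the function $\frac12|\cdot|_q^2$ is $(q-1)$-strongly convex with respect to $|\cdot|_q$ [24]. By Hölder's inequality, $|\Delta|_1\le e|\Delta|_q$. The optimality conditions then give

$$
\langle Q-Q',\Delta\rangle\ge2\lambda_l\big(\|\Delta\|^2+|\Delta|_1^2/s_l\big)\ge\lambda_lA^2 .
$$

Apart from the $s_l$ largest, the coefficients of $Q-Q'$ on $\mathcal F_l$ have absolute value at most $\|Q-Q'\|_{(l)}/\sqrt{s_l}$. Hence $\langle Q-Q',\Delta\rangle\le\|Q-Q'\|_{(l)}A$. Combine the two bounds. ∎

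The algorithm makes $\kappa$ updates per round, so update $j$ belongs to round $L(j)=\lceil j/\kappa\rceil$. Each component is fitted to the accumulated residuals. Every old residual is estimated again in each later round, with increasing accuracy, which keeps estimation errors from building up.

---

**Algorithm 2** Iterative algorithm for the subproblem

---

**For** $j=1,2,\dots$, with $L=L(j)$:

1. For each $i<j$, let $a=L-L(i)$. Unless it is already known, compute $\tilde r_{i,a}$, the estimate of age $a$ for $h=v-(\tilde c_i+w_i)\circ\rho$, from fresh calls $(\rho,v)$ of index $L(i)$.
2. For each $l\ge0$, let $\tilde Q_{j,l}$ be the sum of $\tilde r_{i,L-L(i)}$ over those $i<j$ with $L-L(i)\ge l$.
3. Set $w_j=\sum_l\theta_l(\tilde Q_{j,l})$. Only levels $l<L$ contribute.
4. Let $\tilde c_j$ be the average of $\langle1,v-w_j\circ\rho\rangle$ over two fresh calls of index $L$.
5. If $j=\kappa L$, **output** $u^{(L)}$, the average of $\tilde c_i+w_i$ over the updates of round $L$.

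---

**Proof of Theorem 3.** The schedule depends only on $t$. By the end of round $L$, the number of calls of index $L'$ is at most

$$
\kappa\Big(2+\sum_{a\le L-L'}(2\Lambda_a+7)m_a\Big)\le Ct^{41}2^{29(L-L')}.
$$

This proves (a). We prove (b) in three steps.

*An energy identity.* Let $\bar v_L$ have coefficients $\mathbb E\langle\chi_S\circ\rho,v\rangle$, for a call of index $L$, and let $c_L$ be its constant coefficient. For update $j$ in round $L$, define

$$
r_j=\bar v_L-c_L-w_j,\qquad \sigma_j^2=\mathbb E\|v-(c_L+w_j)\circ\rho\|^2,
$$

where $(\rho,v)$ is a fresh call of index $L$ and the expectation includes $w_j$. The function $r_j$ has mean zero. By (4), for any $\phi$ determined by $w_j$,

$$
\mathbb E\big[\langle\phi\circ\rho,\ v-(c_L+w_j)\circ\rho\rangle\mid w_j\big]=\langle\phi,r_j\rangle. \tag{10}
$$

Taking $\phi=r_j$ and applying Cauchy–Schwarz gives $\mathbb E\|r_j\|^2\le\sigma_j^2$. Taking $\phi=u-c_L-w_j$ and expanding the square in $e_L$ gives

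$$
e_L=\mathbb E\|u-c_L-w_j\|^2+\sigma_j^2-2\,\mathbb E\langle u-w_j,r_j\rangle .
$$

Given $w_j$, the number $\tilde c_j$ has mean $c_L$. Also $\mathbb E(\tilde c_j-c_L)^2\le\sigma_j^2/2$. It follows that

$$
\mathbb E\|u-\tilde c_j-w_j\|^2\le e_{L(j)}-\tfrac12\sigma_j^2+2\,\mathbb E\langle u-w_j,r_j\rangle. \tag{11}
$$

The negative term will pay for all delays and estimation errors.

*Regret.* Apply Lemma 2 with $k=k_l$, and let $\mathcal S_l$ consist of the members of $\mathcal F_l$ contained in the resulting set $V$. Then $|\mathcal S_l|\le2^{7k_l^2}\le s_l$. Let $u_l$ be the part of the Fourier expansion of $u$ on $\mathcal S_l\setminus\bigcup_{l'<l}\mathcal S_{l'}$. By Lemma 2, every nonzero nonconstant coefficient is eventually included. So $u-\hat u(\emptyset)=\sum_lu_l$ is a finite sum, and

$$
\|u_0\|^2\le I(u),\qquad \|u_l\|^2\le W_{k_{l-1}}(u)+2^{-k_{l-1}}I(u)\quad(l\ge1). \tag{12}
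$$

From now on, sums over $j$ run from 1 to $\kappa T$. Let $Q_j=\sum_{i\le j}r_i$ and $\Psi_l(Q)=\max_\theta\{\langle Q,\theta\rangle-\lambda_l\Phi_l(\theta)\}$. Then $\Psi_l(0)=0$ and $\Psi_l(Q_j)-\Psi_l(Q_{j-1})\le\langle r_j,\theta_l(Q_j)\rangle$. Summing over $j$, and using $u_l$ as a candidate in $\Psi_l(Q_{\kappa T})$, gives

$$
\sum_j\langle u_l-\theta_l(Q_j),r_j\rangle\le\lambda_l\Phi_l(u_l) \tag{13}
$$

for every outcome.

The algorithm uses $\tilde Q_{j,l}$ in place of $Q_j$. Condition on $(w_i,\tilde c_i)$ and consider the function $h$ in line 1. By (4), the coefficients being estimated are those of $r_i$. By (10) with $\phi=1$, the overall mean of $\|h\|^2$ is $\sigma_i^2+\mathbb E(\tilde c_i-c_{L(i)})^2\le\frac32\sigma_i^2$. Lemma 6 therefore gives, for $l\le a$,

$$
\mathbb E\|\tilde r_{i,a}-r_i\|_{(l)}^2\le1500\,\sigma_i^2/\sqrt{m_a}\le(2^{-a}\sigma_i/\kappa)^2 .
$$

By Minkowski's inequality,

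$$
\big(\mathbb E\|Q_j-\tilde Q_{j,l}\|_{(l)}^2\big)^{1/2}\le\sum_{i\le j}b_{ji}\sigma_i .
$$

Here $b_{ji}=1$ if $i=j$ or $L(j)-L(i)<l$, and $b_{ji}=2^{-(L(j)-L(i))}/\kappa$ otherwise. Every row sum and column sum of this triangular matrix is at most $l\kappa+3$. Lemma 7, Cauchy–Schwarz and $2\sigma_i\sigma_j\le\sigma_i^2+\sigma_j^2$ now give

$$
\sum_j\mathbb E\langle\theta_l(Q_j)-\theta_l(\tilde Q_{j,l}),r_j\rangle\le\frac1{\lambda_l}\sum_{j}\sum_{i\le j}b_{ji}\sigma_i\sigma_j\le\frac1{8(l+1)^2}\sum_j\sigma_j^2 .
$$

Add this to (13) and sum over $l$. Since $\pi^2/48<1/4$ and $r_j$ has mean zero,

$$
\sum_j\mathbb E\langle u-w_j,r_j\rangle\le\sum_l\lambda_l\Phi_l(u_l)+\tfrac14\sum_j\sigma_j^2 .
$$

*The additive term.* Substitute the last bound into the sum of (11) over $j$. The terms $\sigma_j^2$ cancel. Averaging within rounds, and using convexity and (9), we obtain

$$
\sum_{L\le T}\mathbb E\|u-u^{(L)}\|^2-\sum_{L\le T}e_L\le\frac2\kappa\sum_l\lambda_l\Phi_l(u_l)\le\frac Ct\|u_0\|^2+Ct^6\sum_{l\ge1}l^4\|u_l\|^2 .
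$$

Group the levels $l\ge1$ by the value $k=k_{l-1}\ge t^2$. Each value occurs at most $2k+1$ times, and we have $l\le(k+1)^2$ and $t^6\le k^3$. By (12), the right side is at most

$$
\frac{C\,I(u)}t+C\sum_{k\ge t^2}k^{12}\big(W_k(u)+2^{-k}I(u)\big).
$$

Since $\sum_{k\ge t^2}k^{12}2^{-k}\le C/t$, this proves (6). ∎

## 4 Complexity of the partitioning algorithm

We now count the function values that Algorithm 1 reads. When no operation remains, it reads at most $2^{KJ_1}$ values. Suppose that, after a given contraction of order $t$, a call of index $L$ reads at most $A\,2^{30L}$ values. By Theorem 3(a), a call of index $L$ made before that contraction reads at most

$$
\sum_{L'\le L}Ct^{41}2^{29(L-L')}A\,2^{30L'}\le2Ct^{41}A\,2^{30L}
$$

values. There are $K/t$ contractions of order $t$. For $L\le K$, the logarithm of the total number of values read is therefore at most

$$
KJ_1+30K+\sum_{t=1,2,4,\dots}\frac Kt\log(2Ct^{41})=O(K). \tag{14}
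$$

**Theorem 8** *Let $D,K\ge1$ be integers and let $I\ge1$. The functions $f:\{\pm1\}^D\to[-1,1]$ with $I(f)\le I$ can be covered by $M$ balls in $L^2$ of squared radius $CI/K$, where*

$$
\log M\le2^{CK}\log(2D).
$$

**Proof.** We may round $K$ up to a power of two. Suppose first that $D\le J_K$, and let $\varepsilon=CI/K$ be the bound in Corollary 5. Take any $M$ functions of the class with pairwise squared distances greater than $8\varepsilon$.

By Markov's inequality, each is reconstructed to squared error $2\varepsilon$ with probability at least $\frac12$. The random choices of the algorithm do not depend on the function. So one fixed outcome of these choices succeeds for at least $M/2$ of the functions, and their outputs must be distinct. For that outcome, by (14), the output is determined by at most $2^{CK}$ rounded values, each with at most $2K+1$ possibilities. Hence $\log(M/2)\le2^{CK}\log(2K+1)$. A maximal family of this kind gives the cover.

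For general $D$, apply Lemma 2 to $f$ with $k=K$. Let $f_V$ be the average of $f$ over the variables outside $V$. Then $I(f_V)\le I$, and by (3),

$$
\|f-f_V\|^2\le2^{-K}I+I/K\le2I/K .
$$

Since $|V|\le2^{7K}\le J_K$, the first case applies for each $V$. There are at most $(2D)^{2^{7K}}$ choices of $V$. ∎

**Corollary 9** *For every product distribution $P$ and every integer $K\ge\sqrt d$, there is a set $\mathcal N\subseteq\mathcal G_d$ with $\log|\mathcal N|\le2^{CK}$ such that*

$$
\sup_{f\in\mathcal G_d}\ \min_{\phi\in\mathcal N}\|f-\phi\|_{L^2(P)}^2\le C\sqrt d/K .
$$

**Proof.** For uniform $P$, use Lemma 1 with $b=3K$. The discretization error is at most $1/K$, and there are $D\le3K^3$ digits. Theorem 8 with $I=3\sqrt d$ then gives a cover of the required size and radius.

For general $P$, composing with the quantile functions of the marginals maps $\mathcal G_d$ with the $L^2(P)$ distance isometrically into $\mathcal G_d$ with the uniform $L^2$ distance. For each ball that meets the image, choose one function whose image lies in it. This at most doubles the radius. ∎

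## 5 Predictive performance

### 5.1 The minimax risk

**Theorem 10** *Let $n\ge2$ and $d\ge1$, in the model of Section 1.*

*(a) For every product distribution $P$, there is an estimator with values in $\mathcal G_d$, depending on $P$, whose risk is at most $C\min\{1,\sqrt d/\log n\}$ for all $f\in\mathcal G_d$.*

*(b) If $P$ is uniform on $[0,1]^d$ or on $\{0,1\}^d$, and $n\le2^d$, then $R(n,d)\ge c\min\{1,\sqrt d/\log n\}$. This holds even for $\{0,1\}$-valued $f$ and without noise.*

**Proof.** (a) Let $K=\lfloor\log n/(2C)\rfloor$, with $C$ as in Corollary 9. If $K<\sqrt d$, then $\log n=O(\sqrt d)$ and a constant estimator suffices. Otherwise the net satisfies $\log|\mathcal N|\le\sqrt n$. Let $\hat f$ be the least squares fit over $\mathcal N$. It minimizes

$$
Z(\phi)=\frac1n\sum_i\big(\phi(x_i)^2-2y_i\phi(x_i)\big),
$$

whose mean is $\|\phi-f\|^2-\|f\|^2$, with norms in $L^2(P)$. The centered summands are sub-Gaussian with an absolute constant. Therefore

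$$
\mathbb E\|\hat f-f\|^2\le\min_{\phi\in\mathcal N}\|\phi-f\|^2+2\,\mathbb E\max_{\phi\in\mathcal N}|Z(\phi)-\mathbb EZ(\phi)|\le\frac{C\sqrt d}K+\frac C{n^{1/4}} .
$$

Both terms are $O(\sqrt d/\log n)$.

(b) Thresholding each coordinate at $\frac12$ lets us build the hard functions on $\{0,1\}^d$. Suppose that $U,U_1,\dots,U_M$ are disjoint sets with two properties:

* Each $U_j$ has probability at most $1/n$.
* For all bits $b_1,\dots,b_M$, the function equal to 1 on $U$, to $b_j$ on $U_j$, and to 0 elsewhere is monotone.

Choose the bits uniformly at random. With probability at least $(1-1/n)^n\ge\frac14$, no observation falls in $U_j$. In that case $b_j$ is independent of the data, and the expected squared error on $U_j$ is at least $\frac14$. Thus $R(n,d)\ge\frac1{16}\sum_jP(U_j)$. It remains to find such sets with $\sum_jP(U_j)\ge c\min\{1,\sqrt d/w\}$, where $w=\lceil\log n\rceil$.

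If $w>d/4$, let the $U_j$ be the single points of a middle layer, and let $U$ be the union of the layers above it. The middle layer has probability at least $c/\sqrt d$, as required.

If $w\le d/4$, draw $M$ independent uniform sets of $w$ variables. A point *satisfies* a set if it equals 1 on all of its variables. Let $U_j$ be the points that satisfy only the $j$th set, and let $U$ be those that satisfy at least two. Both properties hold.

A point with $m$ ones satisfies a random set with probability $p_m=\binom mw/\binom dw$. For $m\ge d/2$ we have $p_{m+1}/p_m\le1+4w/d$. Consider the band $0\le m-\lceil d/2\rceil\le d/(4w)$, and let $p$ be the largest $p_m$ in it. Then $p/e\le p_m\le p$ throughout the band. With $M=\lceil1/(2p)\rceil$, each point of the band satisfies exactly one set with probability

$$
Mp_m(1-p_m)^{M-1}\ge\frac1{4e}.
$$

Every layer within $2\sqrt d$ of the middle has probability at least $c/\sqrt d$. The band thus has probability at least $c\min\{1,\sqrt d/w\}$, and some choice of the sets works. ∎

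### 5.2 Sample complexity

**Corollary 11** *There is an absolute $\varepsilon_0>0$ such that, for $d^{-1/2}\le\varepsilon\le\varepsilon_0$, the number of uniform random observations needed for each of the following tasks is $2^{\Theta(\sqrt d/\varepsilon)}$:*

1. *estimating every $f\in\mathcal G_d$ to mean squared error $\varepsilon$, in the model of Section 1;*
2. *learning every monotone Boolean function on $\{0,1\}^d$ to expected classification error $\varepsilon$, from exact values;*
3. *approximating every $f\in\mathcal G_d$ to expected $L^1$ error $\varepsilon$, from exact values.*

**Proof.** For functions with values in $[0,1]$, absolute error dominates squared error. All three lower bounds therefore follow from Theorem 10(b), since $\sqrt d/\varepsilon\le d$.

The first upper bound is Theorem 10(a). For $\{0,1\}$-valued $f$, rounding $\hat f$ at $\frac12$ gives a classification error at most four times the squared error, which proves the second. For the third, exact values of $f$ determine the labels of $1\{f>\tau\}$ for every $\tau\in[0,1]$. Apply the rounded estimator to each of these monotone functions and integrate over $\tau$. ∎

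## 6 Conclusion

For uniform covariates, consistent estimation over all bounded monotone functions in growing dimension is possible exactly when $\log n/\sqrt d\to\infty$, and (2) gives the rate up to $n=2^d$. Throughout this range the least squares fit reproduces nearly all of the noise. Much of the overfitting that concerned the authors of [1] is therefore avoidable in principle.

Our constants are very large, and our estimator searches a net exhaustively. We do not know whether the rate (2) can be attained in time polynomial in $n$ and $d$. Dependent covariates are also outside the present argument. Theorem 3 makes no use of monotonicity and may apply to other classes whose restrictions to small blocks of variables are sparse.
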